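# The Geometric-Mean Law: Which Frequent Items WavingSketch Keeps in I.I.D. Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

WavingSketch can report an item only if the item is stored in its Heavy Part. We ask how frequent an item must be to be stored, and answer for i.i.d. streams, fully random hashing, and a fixed number of cells per bucket. Let $\Delta_1$ be the error scale of Space Saving with as many cells, and $\Delta_2$ that of a Count Sketch row with as many counters. For every source distribution, frequency of order $\sqrt{\Delta_1\Delta_2}+\Delta_2+1$ suffices, barring a collision with another designated frequent item. For sources with flat tails, the geometric mean $\sqrt{\Delta_1\Delta_2}$ is also necessary, and for a fixed tie-breaking rule we determine the limiting miss probability exactly. Thus, with $m$ cells and $N\gg m$ otherwise almost distinct items, the threshold is $(N/m)^{3/4}$. It lies strictly between the classical scales $N/m$ and $(N/m)^{1/2}$.

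**KEYWORDS:** data stream, top-k item, recall, waving counter, random walk

## 1 INTRODUCTION

### 1.1 Background and Motivation

Algorithms for frequent items are usually classified by the norm that governs their error. Space Saving [3, 4] finds items that are large against the $\ell_1$ norm of the remaining frequencies. Count Sketch [5] finds items that are large against their $\ell_2$ norm, which can be far smaller.

WavingSketch, due to Li et al. [1], combines the two designs. Each bucket has a short list, called the Heavy Part, and one signed counter that controls admission to the list. Li et al. prove that point estimates are unbiased and have an $\ell_2$ error bound. They also bound the probability that an item is among the most frequent in its bucket. Neither result says that the item is *in the list*, which is what a top-k query needs.

We therefore ask: **as a method for finding items, is WavingSketch an $\ell_1$ algorithm or an $\ell_2$ algorithm?** On i.i.d. streams with flat tails, its threshold turns out to be the geometric mean of the two.

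### 1.2 Our Proposed Approach

An informal example shows the mechanism. Take one bucket with one cell. An item $x$ makes up a fraction $p$ of $n$ arrivals, and all other arrivals are distinct. The counter is then the count of $x$ plus a fair random walk $W$.

Half of the other items share the sign of $x$, so they receive the same estimate as $x$. Each arrival of $x$ therefore helps its competitors as much as it helps $x$. Once stored, $x$ is evicted as soon as $W$ rises above its level at admission.

Admission requires the counter to be at a record, which holds a fraction of about $p$ of the time. So $x$ has about $np^2$ chances to enter, and each lasts to the end with probability about $n^{-1/2}$. The threshold should be $p\approx n^{-1/4}$, that is, frequency $n^{3/4}$.

Our proofs extend this picture to several cells, repeated background items, and exact flags. We show that storage is essentially equivalent to an event about two random walks. We then compute the probability of that event from a renewal equation.

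### 1.3 Contributions

We assume fully random hashing and a fixed number of cells per bucket. The first three results concern i.i.d. streams.

- We prove a recall guarantee for every source, stream length and number of buckets (Theorem 4.1).
- For flat tails we prove the matching lower bound. When ties are broken against the newest cell, we obtain the exact limit law (Theorem 4.2).
- We find the memory needed for a top item of a Zipf stream with skewness in $(0,1)\setminus\{1/2\}$ and length at least its domain size (Corollary 4.3).
- We show that reported frequencies can be far too large, and that in worst-case order no frequency guarantees storage (Propositions 4.4 and 4.5).

## 2 RELATED WORK

We review the guarantees closest to ours.

### 2.1 Worst-Case Guarantees

**Counter-based algorithms:** Space Saving [3] has an $\ell_1$ guarantee, which Berinde et al. [4] sharpened to the tail norm.

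**Sketch-based algorithms:** Count Sketch with a heap [5] has an $\ell_2$ guarantee and uses logarithmically many rows. CountSieve [6] and BPTree [7] reduce its space by controlling the supremum of a signed noise sum. Velusamy and Yu [8] treat partially random orders. These algorithms identify an item through repeated hashing, whereas WavingSketch gives each item one fixed sign.

### 2.2 Analyses on Random Streams

Ting [9] proves a sharp inclusion transition for Unbiased Space Saving on i.i.d. streams. Ben Basat et al. [10] analyze randomized admission on Zipf streams. Closest in method, Ben Mazziane et al. [11] describe a bucket of Elastic Sketch by random walks, and compute which item it eventually keeps for a fixed source. None of these admission rules uses a signed counter.

### 2.3 Work on WavingSketch

Zhao et al. [12] study the bias that top-k selection introduces into unbiased sketches. Proposition 4.4 gives a quantitative instance of that effect. A journal version [2] extends WavingSketch. We did not have access to its text, and our statements concern Algorithm 1 of [1]. We know of no earlier determination of that algorithm's detection threshold.

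Our tools are classical: random walk duality, ladder times, the discrete arcsine identity [13], and Harris's inequality [14].

## 3 THE ALGORITHM AND THE MODEL

This section recalls the algorithm and fixes the stream model. Table 1 collects the main symbols.

**Table 1: Main symbols.**

| Notation | Meaning |
|---|---|
| $l,\ d$ | number of buckets, cells per bucket |
| $N,\ \pi_e$ | stream length, probability of item $e$ |
| $x,\ f$ | target item, its expected frequency $N\pi_x$ |
| $\Delta_1,\ \Delta_2$ | $\ell_1$ and $\ell_2$ error scales |
| $n,\ p$ | arrivals in the bucket of $x$, probability that one is $x$ |
| $\sigma,\ \mu$ | $\ell_2$ norm and signed sum of the other probabilities in that bucket |

### 3.1 Data Structure and Operations

Each item $e$ has a bucket $h(e)$ and a sign $s(e)=\pm1$. A bucket has a counter and $d$ cells. A cell holds an item, a value and a flag. We call an item stored with flag *true* **exact**. An arrival $e$ is handled in its bucket as follows.

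**Case 1:** If $e$ is stored, increment its value. If it is not exact, also add $s(e)$ to the counter.

**Case 2:** Otherwise, if a cell is empty, store $e$ as exact with value 1.

**Case 3:** Otherwise, add $s(e)$ to the counter and put $v=s(e)\cdot\text{counter}$. If $v$ exceeds the smallest stored value, $e$ is **admitted** with value $v$ and flag *false*, evicting an item of smallest value. If the evicted item was exact, its value times its sign is added to the counter.

Ties among smallest values are left open in [1]. The **newest-first** rule evicts the most recently admitted of the tied items. Results that do not mention this rule hold for every rule.

### 3.2 Stream Model

The stream consists of $N$ independent samples from a distribution $\pi$ on a countable set. All hash values are uniform and independent of each other and of the stream. The number $d$ is fixed.

Choose any finite set $\mathcal K$ of items other than $x$, typically the other frequent items. The **tail** consists of the items outside $\mathcal K\cup\{x\}$. With sums over the tail, put
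$$\Delta_1=\frac1{ld}\sum_e N\pi_e,\qquad \Delta_2=\Big(\frac1l\sum_e\big(N^2\pi_e^2+N\pi_e\big)\Big)^{1/2}.$$
These are the i.i.d. versions of $\|f_{\rm tail}\|_1/(ld)$ and $\|f_{\rm tail}\|_2/\sqrt l$. Let $P_{\rm miss}$ be the probability that $x$ is not stored at the end of the stream.

## 4 MAIN RESULTS AND APPLICATIONS

We state the threshold in Section 4.1 and its consequences in Sections 4.2 and 4.3. The two theorems are proved in Section 5, and the other statements in Appendix B.

### 4.1 Finding Frequent Items

**Theorem 4.1.** *For every $\delta>0$ there is $C=C(d,\delta)$ such that, for all $\pi,N,l,x,\mathcal K$,*
$$P_{\rm miss}\le\delta+\frac{|\mathcal K|}{l}+C\Big(\frac{\Delta_1\Delta_2}{f^2}+\frac{\Delta_2}{f}+\frac1{\sqrt f}\Big).$$

A sequence of instances has a **flat tail** if
$$|\mathcal K|=o(l),\qquad \Delta_1\to\infty,\qquad l\max_e\pi_e^2=o\Big(\sum_e\pi_e^2\Big),$$
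where $e$ ranges over the tail. These conditions imply $\Delta_2=o(\Delta_1)$.

**Theorem 4.2.** *Suppose that the tail is flat and $f^2/(\Delta_1\Delta_2)\to\theta\in[0,\infty]$.*

1. *If $\theta=\infty$, then $P_{\rm miss}\to0$.*
2. *If $\theta=0$, then $\liminf P_{\rm miss}\ge1/2$.*
3. *Let $0<\theta<\infty$, use the newest-first rule, and suppose $N\sum_e\pi_e^2/\sum_e\pi_e\to\lambda\in[0,\infty]$, with sums over the tail. Then $P_{\rm miss}\to\Psi_\lambda(\theta)$, where*
$$\Psi_\lambda(\theta)=\mathbb E\exp\Big(4\theta\sqrt{1+\lambda}\,\min_{0\le t\le1}\big(\mathsf B_t+\sqrt\lambda\,\xi t\big)\Big)\quad(\lambda<\infty),\qquad \Psi_\infty(\theta)=\mathbb E\,\frac{\xi_+}{\xi_++2\theta}.$$
*Here $\mathsf B$ is a standard Brownian motion and $\xi$ is an independent standard normal variable.*

**Example:** Let the tail be uniform on a domain much larger than $N$, and let $N/l\to\infty$. Then $\lambda=0$. An item of frequency $f=\sqrt{\theta/d}\,(N/l)^{3/4}$ is missed with limiting probability
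$$\Psi_0(\theta)=\mathbb E\exp(-4\theta|\xi|)=\exp(8\theta^2)\operatorname{erfc}(2\sqrt2\,\theta).$$

**Analysis:** For flat tails and $\Delta_2\ll f\ll\sqrt{\Delta_1\Delta_2}$, the point estimate of $x$ has vanishing relative error in probability. Yet a top-k query misses $x$ with probability at least $1/2-o(1)$. For $\sqrt{\Delta_1\Delta_2}\ll f\ll\Delta_1$, the sketch keeps an item far below the Space Saving scale.

### 4.2 Zipf Streams

**Corollary 4.3.** *Let $\pi_i\propto i^{-\alpha}$ for $1\le i\le U$, let $N\ge U\to\infty$, and let $x$ have fixed rank. Put*
$$l^*=U^{1-4\alpha/3}\quad(0<\alpha<\tfrac12),\qquad l^*=U^{(1-\alpha)/(1+\alpha)}\quad(\tfrac12<\alpha<1).$$
*If $l/l^*\to\infty$, then $P_{\rm miss}\to0$. If $l/l^*\to0$, then $\liminf P_{\rm miss}\ge1/6$.*

For comparison, the bounds in [10] are $O(U^{1-\alpha})$ counters for Space Saving and $O(U^{(1-\alpha)/(1+\alpha)})$ for randomized admission with a tuned admission probability.

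### 4.3 Reported Frequencies and Arrival Order

Li et al. expect the bias of top-k reports to be very small. Below the Space Saving scale, it need not be.

**Proposition 4.4.** *In Theorem 4.2, suppose $\theta>0$ and $f=o(\Delta_1)$. With probability tending to one, all $d$ cells in the bucket of $x$ have value at least $(1-o(1))f$, although every other item of that bucket has frequency $o(f)$.*

Some assumption on the arrival order is needed in Theorem 4.1.

**Proposition 4.5.** *Let a stream consist of $M$ distinct items, then any number of copies of a new item $x$, then $M$ new distinct items. Then $x$ is stored at the end with probability $O_d(\sqrt{l/M})$.*

## 5 MATHEMATICAL ANALYSIS

Section 5.1 sets up a single bucket. Sections 5.2–5.4 prove sufficiency, necessity and the exact law for that bucket. Section 5.5 returns to the whole sketch.

### 5.1 One Bucket

The bucket reads i.i.d. items $X_1,\dots,X_n$. We extend this sequence to all integer times. Item $x$ has probability $p$. The other items are called **light** and have probabilities $q_e$.

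Reversing all signs changes no cell, so take $s(x)=1$. Unless stated otherwise, we condition on the signs. Put
$$\sigma^2=\sum q_e^2,\qquad \mu=\sum s(e)q_e,\qquad \nu=p+\mu.$$
Over the signs, $\mu$ is symmetric with variance $\sigma^2$.

A step has **type** $x$, $+$ or $-$, the last two denoting light items of that sign. The probabilities are $p$, $a=(1-p+\mu)/2$ and $b=(1-p-\mu)/2$. Let $H_t$ count the $x$ steps, let $W_t$ be the signed sum of the light steps, and let $Z_t=H_t+W_t$. All three vanish at time 0.

In the lemmas, $a,b\ge\gamma/4$ for a fixed $\gamma>0$, and $\sigma$ is below a sufficiently small constant. Constants $c,C$ and those in $\lesssim$ depend only on $d$ and $\gamma$.

The bucket is **settled** once it is full and has no exact item. The counter always equals the signed count of the items that are not exact. So after settling it equals $Z_t$, and an unstored item arriving at time $t$ is admitted exactly when $s(X_t)Z_t$ exceeds the smallest value. This gives:

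**(F1)** If $x$ is admitted at time $\tau$ after settling, its value is $W_\tau+H_t$ for as long as it stays. We call the value minus $H_t$ its **height**. A $+$ step at time $t$ can evict $x$ only if $W_t$ exceeds its height.

A **flush from $u$** is a run of $2d$ steps of type $+$, with distinct items, occupying $(u,u+2d]$. It has probability at least $c$. At least $d$ of its items are unstored on arrival. In a settled bucket, each of these replaces a cell of value at most $Z_u$, if there is one, by a cell of value above $Z_u$. Since the value of a cell never decreases, we get:

**(F2)** If the bucket is settled at $u$, all values exceed $Z_u$ after a flush from $u$.

For a time $\tau$, define the forward and backward walks
$$V_k=W_{\tau+k}-W_\tau,\qquad V'_k=Z_{\tau-1-k}-Z_{\tau-1}.$$
Let $T_j$ and $T'_j$ be their hitting times of $j$. Put $g(k)=P(T_1>k)$ and $G(n)=\sum_{k=0}^ng(k)$.

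For $\nu>0$, let $\rho=(1-\nu)/(1+\nu)$, so that $\nu\le1-\rho\le2\nu$. Gambler's ruin and Hoeffding's exponential supermartingale give
$$P(T'_j<\infty)=\rho^j,\qquad \mathbb E[T'_1;T'_1<\infty]\le1/\nu,\qquad P(\exists i\ge k:\ V'_i\ge-\nu i/2)\le\exp(-\nu^2k/8).\tag{1}$$

**Lemma 5.1.** *We have $g(k)=P(V_k=\min_{i\le k}V_i)$, and the expected time spent at any level before $T_1$ is $O(1)$. Moreover, with $\mu_-=\max(-\mu,0)$,*
$$G(n)\lesssim\sqrt{n+1}+n\mu_-,\qquad G(n)\lesssim1/\mu\ \text{ if }\mu>0,$$
$$\mathbb E\min(T_j,n+1)\le jG(n),\qquad P(T_j>k)\lesssim j\big((k+1)^{-1/2}+\mu_-\big).$$
*The same bounds hold for $V'$ and for $W$ read backward, with $\mu$ replaced by $-\nu$ and $-\mu$ respectively.*

*Proof.* Reversing $k$ steps gives $P(T_1>k,V_k=z)=P(V_k=\min_{i\le k}V_i=z)$. Each weak minimum time is followed by a down step with probability at least $\gamma/4$. So each level, once reached, carries $O(1)$ such times in expectation. Hence $G(n)\lesssim1+\mathbb E[-\min_{i\le n}V_i]$, and Doob's inequality and gambler's ruin bound the right side. The last two bounds follow from the strong Markov property and Markov's inequality. ∎

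We use two waiting times for flushes.

- $\Lambda_\tau$ is the least $k$ such that $(\tau,\tau+k]$ contains a flush from some $u$ with $W_u\ge W_\tau$.
- $\Lambda'_\tau$ is the least $k$ such that $(\tau-1-k,\tau-1]$ contains a flush from some $u$ with $Z_u\ge Z_{\tau-1}$.

After settling, by (F1) and (F2), the first kind of flush ends a stay of $x$ begun at $\tau$. The second kind prevents admission at $\tau$. The variables $\Lambda'_\tau$, $X_\tau$ and $\Lambda_\tau$ are independent.

**Lemma 5.2.** *Let $\nu>0$ and $r,y\ge0$. Then*
$$\sum_{k\le n}P(\Lambda>k,\ T_r\le k)\lesssim\exp(-cr)\,G(n),\qquad P(\Lambda>k)\lesssim(k+1)^{-1/2}+\mu_-,\tag{2}$$
$$\sum_{k\ge0}P(\Lambda>k,\ V_k\ge-y)\lesssim y+1,\tag{3}$$
$$P(\Lambda'=\infty,\ T'_r<\infty)\lesssim\exp(-cr)\,\nu,\qquad P(\Lambda'>k)\lesssim(k+1)^{-1/2}+\nu.\tag{4}$$

*Proof.* At each of the times $T_{2d},T_{4d},\dots$, the next $2d$ steps form a qualifying flush with probability at least $c$. The outcome is known by the next such time. Thus $P(T_j<\Lambda)\lesssim\exp(-cj)$. Likewise $P(T'_j<\Lambda')\lesssim\exp(-cj)$, because a flush read backward lowers $V'$ by only $2d$.

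Now split time into the intervals $[T_j,T_{j+1})$. Given the past, such an interval has expected length at most $G(n)$ after truncation at $n+1$. It spends expected time $O(j+y+1)$ at levels at least $-y$. Summing over $j$ gives the first part of (2), and (3).

After $T'_j$, the backward walk never reaches $j+1$ with probability at most $2\nu$. This gives the first part of (4). The two tail bounds follow by Markov's inequality from the truncated means. ∎

The next two lemmas deal with exact flags and with repeated light items. They are proved in Appendix A. Put $\eta=1/(100d)$.

**Lemma 5.3.** *(a) Except with probability $Tp+T^2\sigma^2+C\exp(-cT)$, the bucket is settled by time $T$ and $x$ has not yet appeared.*

*(b) Let $\sigma,|\mu|\le\eta p/2$ and $t_0\ge1$. Except with probability $O(1/(p^2t_0))$, either $x$ is exact from time $t_0$ on, or all of the following hold:*

- *The bucket is settled by time $2t_0$, and no later $-$ step is admitted.*
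- *For $t\ge8t_0$, $Z_t$ exceeds every $Z_u$ with $u\le2t_0$.*
- *For $t\ge8t_0$, $Z_t$ exceeds the current value of every light item stored continuously since time $2t_0$.*

Let $E_r(t)$ be the event that $Z_u\le Z_t+r$ for all $u\le t$. Let $F(t)$ be the event that the item of some $+$ step $u<t$ occurs at least $\max(1,Z_t-Z_u+1)$ times in $(u,t]$. Outside $F(t)$, an item admitted at a $+$ step with value $Z_u\le Z_t$ still has value at most $Z_t$ at time $t$.

**Lemma 5.4.** *For $\nu>0$ and fixed $r$, $P(E_r(t)\cap F(t))=O_r(\sigma)$.*

### 5.2 Proof of Sufficiency

**Theorem 5.5.** *Averaged over the signs, the probability that $x$ is not stored at time $n$ is at most $2\gamma$ if $p>1-\gamma$. Otherwise it is at most*
$$C\,\frac{\sigma+(n+1)^{-1/2}}{p^2}.$$

*Proof.* With probability at least $2p-1$, item $x$ has a strict majority in every prefix. It is then exact from the first step, and its value always exceeds the absolute value of the counter. This proves the first claim.

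Let $p\le1-\gamma$. We may assume that $(\sigma+(n+1)^{-1/2})/p^2$ is small. By Chebyshev's inequality we may also assume $|\mu|\le\min(\eta p,\gamma)/2$, at a cost of $O(\sigma^2/p^2)$. Apply Lemma 5.3(b) with $t_0=\lfloor n/16\rfloor$. Only its second alternative needs attention.

Call $t\le n-4d-1$ an **anchor** if:

- $E_0(t)$ holds;
- the next $4d+1$ steps have types $(+)^{2d}\,x\,(-)^{2d}$;
- $W_u\le W_t$ for $t+4d+1\le u\le n$.

An anchor is *faulty* if $F(t)$ holds or its $2d$ positive light items are not distinct.

**A non-faulty anchor $t\ge n/2$ forces storage.** At time $t$ every light value is at most $Z_t$. During the flush, light values remain at most the current $Z$. If $x$ is stored after the flush, its height exceeds $W_t$ by (F2). Otherwise it is admitted at the next step with height $W_t+2d$. In either case no later $+$ step evicts it, by (F1), and no $-$ step is admitted.

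**Finding an anchor.** Read the stream backward from $n$ in trials. Each trial starts at a time $v$ with $W_v=\max_{v\le u\le n}W_u$, the first at $v=n$.

Put $t=v-4d-1$ and read the steps in $(t,v]$. If their types are wrong, the trial fails. Otherwise read on until a time $u<t$ with $Z_u>Z_t$, at which point the trial fails. If there is no such $u$, the trial succeeds and $t$ is an anchor.

At a failure, $W$ is at most $4d+1$ below its maximum over the part already read. For the second kind of failure, this is because $H$ is nondecreasing, so $W_u$ exceeds all values of $W$ on $(u,t]$. Read on until $W$ regains that maximum, and start the next trial there. This wait may be infinite.

Trials start at stopping times of the reversed sequence. Each succeeds with probability $\alpha=a^{2d}pb^{2d}(1-\rho)\gtrsim p^2$, so the expected number started is at most $1/\alpha$. By (1) and Lemma 5.1, the expected length of a trial and its wait, truncated at $n$ and counted only on failure, is
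$$\lesssim1+p/\nu+\sqrt n+n|\mu|.$$
By Markov's inequality, failed trials use at most $n/4$ steps, except with probability $O((n^{-1/2}+|\mu|)/p^2)$. In that case some trial finds an anchor $t\ge n/2$.

By Lemma 5.4, a single trial finds a faulty anchor with probability $O(p\sigma+\alpha\sigma^2)$. So some trial does so with probability $O(\sigma/p)$. Averaging over the signs, with $\mathbb E|\mu|\le\sigma$, completes the proof. ∎

### 5.3 Proof of Necessity

**Theorem 5.6.** *Let $p,\sigma\to0$ and $0\le\mu\le1/2$. Then $x$ is stored at time $n$ with probability at most $Cp^2\min(\sqrt n,1/\mu)+o(1)$.*

*Proof.* Use Lemma 5.3(a) with $T\to\infty$ slowly. On its good event, if $x$ is stored, its last admission $\tau>T$ satisfies $X_\tau=x$, $\Lambda'_\tau>\tau-1-T$ and $\Lambda_\tau>n-\tau$. By independence, (2) and (4), the probability that such a $\tau$ exists is
$$\lesssim p\sum_{T<\tau\le n}\big((\tau-T)^{-1/2}+p+\mu\big)P(\Lambda>n-\tau)\lesssim p+p(p+\mu)G(n).$$
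Here we used $\sum_\tau(\tau-T)^{-1/2}(n-\tau+1)^{-1/2}=O(1)$. Finally, Lemma 5.1 gives $G(n)\lesssim\min(\sqrt n,1/\mu)$, so that $p\mu G(n)=O(p)$. ∎

### 5.4 The Exact Miss Probability

The next theorem needs no flatness. It covers every bucket in which $x$ has a vanishing share but dominates the noise in the counter.

**Theorem 5.7.** *Use the newest-first rule. If $p\to0$ and $\sigma+|\mu|+n^{-1/2}=o(p)$, then*
$$P(x\text{ is not stored at time }n)=\mathbb E\exp\Big(4dp^2\min_{0\le t\le n}W_t\Big)+o(1).$$

*Proof.* Put
$$\kappa=2dp^2,\qquad J=\lceil p^{-1/2}\rceil,\qquad y=p^{-3/2},\qquad L=\lceil p^{-9/4}\rceil.$$
Then $\nu\sim p$, and $p^2G(L)\to0$ by Lemma 5.1. In Steps 1–4 we assume $p^2G(n)=O(1)$.

Fix a horizon, by default $n$, and a time $\tau$ no later than it.

- A **past rival** of $\tau$ is a step $u<\tau$ of type $+$ or $x$ with $Z_u>Z_{\tau-1}$. Let $A_\tau$ be their number.
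- A **future rival** is a $+$ step $u>\tau$, up to the horizon, with $W_u>W_\tau$. Let $B_\tau$ be their number.
- The time $\tau$ is a **witness** if $X_\tau=x$ and $A_\tau+B_\tau<d$.
- The time $\tau$ is **live at $t\ge\tau$** if $X_\tau=x$, $\Lambda'_\tau=\infty$ and $\Lambda_\tau>t-\tau$.

A qualifying flush supplies $2d$ rivals, so a witness is live up to its horizon. Also, $A_\tau<d$ almost surely implies $\max V'<d$, and $B_\tau<d$ implies $V<d$ up to the horizon.

We first compute the probability that $[1,n]$ contains no witness. We then compare witnesses with the algorithm.

**Step 1: The density of witnesses.** For a fair simple random walk, the number of up steps in a positive excursion has generating function $\phi(z)=1-\sqrt{1-z}$. Define $c_i$ by
$$\sum_i c_iz^i=\frac1{1-\phi(z)}=(1-z)^{-1/2}.$$
Squaring gives the discrete arcsine identity, and hence
$$\sum_{i+j<d}c_ic_j=d.\tag{5}$$

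The variable $A_\tau$ counts the down steps, or equivalently the up steps, in the positive excursions of $V'$. From 0, this walk makes a positive excursion with probability $b$, makes a finite negative excursion with probability $b$, and escapes with probability $\nu$. Therefore
$$\mathbb Ez^{A_\tau}=\frac{\nu}{1-b-b\tilde\phi(z)},$$
where $\tilde\phi$ is the analogue of $\phi$ for $V'$ and tends to $\phi$ coefficientwise. So $P(A_\tau=i)\sim2pc_i$ for fixed $i$.

Let $g_j(k)$ be the probability of exactly $j$ future rivals in $k$ steps. Let $\zeta$ be the first time at which $V=0$ and exactly $j$ rivals have occurred. Then
$$g_j(k)=\sum_{i\le k}P(\zeta=i)\,g(k-i)+P(j\text{ rivals in }k\text{ steps},\ V_k>0).$$
The last term sums over $k$ to at most $1/a$, since any $+$ step from a positive level is a further rival.

For the fair walk, $P(\zeta<\infty)=c_j$. For our walk, each $P(\zeta=i)$ tends to its fair value, and
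$$P(i<\zeta<\infty)\le P(T_{j+1}>i)\lesssim i^{-1/2}+|\mu|\qquad(j<d).$$
So $P(\zeta\le J)\to c_j$ and $P(J<\zeta<\infty)\to0$. Since $g$ is nonincreasing, shifting it by $i$ changes it by at most $2i$ in $\ell_1$ norm. Thus
$$\sum_{k\le n}|g_j(k)-c_jg(k)|=o(G(n))+O(J).$$

A time $k$ steps before the horizon is a witness with probability $w(k)=p\sum_{i+j<d}P(A_\tau=i)g_j(k)$. By (5),
$$\sum_{k\le n}|w(k)-\kappa g(k)|\to0.\tag{6}$$
Also $w(k)\lesssim p^2P(\Lambda>k)$. So (2) gives, uniformly in $k_0$,
$$\sum_{k=k_0}^{k_0+L}w(k)\lesssim p^2G(L)\to0.\tag{7}$$

**Step 2: Witnesses are isolated.** Put $t=\tau-1$ and $t'=t-L$. Call $\tau$ **crowded** if at least one of the following holds:

- (i) Some $\tau'\in(t',t]$ is live at $t$.
- (ii) Some $\tau'\le t'$ is live at $t'$ and has $W_{\tau'}\le W_{t'}+2y$.
- (iii) $|W_u-W_{t'}|>y$ for some $u\in[t',t]$.

Let $A^L_\tau$ count the past rivals in $(t',t]$. It depends only on the steps in that interval. By (1), $P(A_\tau\ne A_\tau^L)=o(p)$. We claim that
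$$P(A^L_\tau<d,\ \tau\text{ is crowded})=o(p).\tag{8}$$

Event (iii) has probability $O(\exp(-cp^{-3/4}))$ by Hoeffding's maximal inequality. Event (ii) has probability $O(p^2y)=o(1)$ by (3) and (4). It is independent of $\{A^L_\tau<d\}$, which has probability $O(p)$.

For (i), we may replace $A^L_\tau$ by $A_\tau$. Fix $\tau'=t-k$. Four independent events must occur:
$$X_{\tau'}=x,\qquad \Lambda'_{\tau'}=\infty,\qquad \Lambda_{\tau'}>\lfloor k/2\rfloor,\qquad T'_d>\lfloor k/2\rfloor,$$
the last for the backward walk of $\tau$. Their joint probability, summed over $k$, is
$$\lesssim p^2\sum_{k<L}\big((k+1)^{-1/2}+p\big)^2\lesssim p^2(\log L+p^2L)=o(p).$$
This proves (8).

Being crowded depends only on the steps before $\tau$. So (8) and (2) show that the expected number of crowded witnesses in $[1,n]$ is $o(p^2G(n))=o(1)$.

Finally, let $\tau$ be an uncrowded witness and let $\tau'<\tau$ be live at $t'$. From $t'$ to the horizon, $W\le W_{t'}+y+d$. Since (ii) fails,
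$$W_{\tau'}>W_u\quad\text{for all }u\text{ from }t'\text{ to the horizon}.\tag{9}$$

**Step 3: A renewal equation.** Let $m(v)$ be the probability that $[1,v]$ contains no witness for horizon $v$, with $m(v)=1$ for $v\le0$. By stationarity and (7), $m(v-L-1)-m(v)\to0$ uniformly in $v$.

Let $\tau$ be an uncrowded witness for horizon $v\le n$. Then the earlier witnesses for horizon $v$ are exactly the witnesses for horizon $t'=\tau-1-L$. One inclusion holds because (i) fails, and the other follows from (9).

Witnesses for horizon $t'$ are independent of $(A^L_\tau,X_\tau,B_\tau)$. By (8), the probability that $\tau$ is the first witness in $[1,v]$ is therefore
$$w(v-\tau)\,m(\tau-1-L)+o(p^2)\,P(\Lambda>v-\tau).$$
Summing over $\tau$ and using (2) and (6), we obtain, uniformly for $0\le v\le n$,
$$m(v)+\kappa\sum_{k=1}^vg(k)\,m(v-k)=1+o(1).\tag{10}$$

The equation without the error term has an explicit solution. Let $I_v$ be the number of weak minimum times of $(W_t)_{t\ge0}$ in $[1,v]$, and put $M(v)=\mathbb E(1-\kappa)^{I_v}$. Mark each such time independently with probability $\kappa$, and condition on the last mark. Lemma 5.1 gives
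$$M(v)+\kappa\sum_{k=1}^vg(k)\,M(v-k)=1.\tag{11}$$

By (11), the inverse of the power series $1+\kappa\sum_{k\ge1}g(k)z^k$ is $(1-z)\sum_vM(v)z^v$. Its coefficients have $\ell_1$ norm at most 2, because $M$ decreases from 1. Subtracting (11) from (10) therefore gives $m(n)-M(n)\to0$.

Let $D=-\min_{0\le t\le n}W_t$. The numbers of weak minimum times at successive levels can be realized as i.i.d. geometric variables $Y_j$ with mean $1/\max(a,b)\to2$. They satisfy
$$\sum_{j<D}Y_j\le I_n+1\le\sum_{j\le D}Y_j.$$
By Kolmogorov's inequality, $\kappa\sum_{j\le z/\kappa}Y_j\to2z$ in probability, uniformly for bounded $z$. When $\kappa D$ is large, so is $\kappa I_n$, by monotonicity. Hence
$$m(n)=M(n)+o(1),\qquad M(n)=\mathbb E\exp(-2\kappa D)+o(1).\tag{12}$$
The second relation does not use the assumption on $G(n)$.

**Step 4: Comparison with the algorithm.** Put $t_1=\min(L,n)$. Choose $t_0$ with $p^2t_0\to\infty$ so slowly that $16t_0\le t_1$ and $t_0p(t_1^{-1/2}+|\mu|)\to0$. With probability tending to one:

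- The bucket settles before $x$ appears, and the second alternative of Lemma 5.3(b) holds.
- No stay of $x$ begun by time $8t_0$ lasts until $t_1$. This follows from (2) and a union bound.
- There is no witness in $[1,t_1]$. This follows from (7).

We work on this event.

Fix $r\ge d$. Call $\tau\in[1,n]$ a **candidate** if $X_\tau=x$, $E_r(\tau-1)$ holds, and $W_u\le W_\tau+r$ for $\tau\le u\le n$. Witnesses are candidates. The expected number of candidates is $O_r(p^2G(n))=O_r(1)$. By (2) and (4), the expected number of times in $[1,n]$ that are live at $n$ but are not candidates is $O(\exp(-cr))$.

A candidate is **regular** if:

- (R1) No past rival is an $x$ step.
- (R2) All future rivals occur by time $\tau+J$ and before the next $x$ step.
- (R3) No currently stored light item arrives at one of the first $d$ past rivals or during $(\tau,\tau+J]$.
- (R4) $F(\tau-1)$ does not hold.

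The expected number of irregular candidates tends to zero, as we now check.

*(R1).* The backward walk spends expected time $O_r(1)$ at levels $1,\dots,r$ before exceeding $r$. Each next step has type $x$ with probability $p$. Staying below $r+1$ afterwards has probability $O_r(p)$. The contribution is $O_r(p^3G(n))$.

*(R2).* A violating rival occurs before $T_{r+1}$ with probability at most $P(T_{r+1}>J)+Jp=o(1)$. The remaining time to $T_{r+1}$, truncated at $n+1$, has mean at most $(r+1)G(n)$. The contribution is $o(p^2G(n))$.

*(R3).* Condition on all types, which determine the candidates and rivals. Given also the earlier items, a light arrival is a stored item with probability $O(\sigma)$. So each candidate violates (R3) with probability $O((d+J)\sigma)=o(1)$.

*(R4).* By Lemma 5.4, the contribution is $O_r(p\sigma G(n))=o(1)$.

*Claim. Let $\tau>8t_0$ be a regular candidate with $x$ unstored at time $\tau-1$. Then $x$ is admitted at $\tau$ and stays until $n$ if and only if $\tau$ is a witness.*

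All past rivals occur after $2t_0$. By (R1) and (R3), each of the first $d$ is unstored on arrival, and replaces a cell of value below $Z_\tau$ if one exists. Conversely, by Lemma 5.3(b) and (R4), every cell of value at least $Z_\tau$ at time $\tau-1$ was admitted at a past rival. So there are exactly $\min(A_\tau,d)$ such cells, and $x$ is admitted exactly when $A_\tau<d$.

Rank cells by value, placing older cells higher in ties. An eviction always removes the lowest cell. On admission, $A_\tau$ cells outrank $x$. By (R2) and (R3), no stored item arrives between $\tau$ and the last future rival. In that period, a newcomer that is not a rival replaces a cell below $x$ and itself ranks below $x$. Each rival evicts $x$ if $d-1$ cells already outrank it, and otherwise raises that number by one. After the last rival, (F1) excludes eviction. This proves the claim.

*Storage implies a witness.* Suppose $x$ is stored at $n$. Its last admission $\tau$ exceeds $8t_0$. By (F2) and Lemma 5.3(b), $\tau$ is live at $n$. Outside an event of probability $O(\exp(-cr))+o(1)$, it is a regular candidate, and hence a witness. Now let $r\to\infty$.

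*A witness implies storage.* Outside an event of probability $o(1)$, every witness $\tau$ exceeds $t_1$ and is regular and uncrowded. If $x$ is unstored at $\tau-1$, apply the claim. Otherwise its current stay began at some $\tau'>8t_0$, which is live at $\tau-1$. Since (i) fails, $\tau'\le t'$. By (9) and (F1), that stay lasts until $n$.

Together with (12), this proves the theorem when $p^2G(n)=O(1)$.

**Step 5: The remaining case.** By passing to subsequences, it remains to treat $p^2G(n)\to\infty$. Equation (11) and monotonicity give $M(v)\le1/(\kappa G(v))$. So $\mathbb E\exp(-2\kappa D)\to0$ by (12).

Fix $R\ge1$, and choose $n'\le n$ with $R\le p^2G(n')\le R+1$. By Steps 1–3 and stationarity, the last $n'$ steps contain a witness with probability at least $1-1/(2dR)-o(1)$. Restrict the sums in Steps 2 and 4 to these $n'$ times, which replaces $G(n)$ by $G(n')$. They show that such a witness implies storage, up to probability $o(1)$. Letting $R\to\infty$ shows that the miss probability also tends to zero. ∎

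### 5.5 From One Bucket to the Sketch

*Proof of Theorem 4.1.* Except with probability $|\mathcal K|/l$, the bucket of $x$ contains no item of $\mathcal K$. With sums over the tail items in that bucket, put
$$Y=\sum N\pi_e,\qquad R^2=\sum(N^2\pi_e^2+N\pi_e).$$
Then $p=f/(f+Y)$ and $\sigma\le R/(f+Y)$. Given $h$, the length $n$ is binomial with mean $f+Y$, so $\mathbb E(n+1)^{-1/2}\le(f+Y)^{-1/2}$.

Apply Theorem 5.5 with $\gamma=\delta/2$. Since $Y\le R^2$, the conditional miss probability is at most
$$\delta+C\,\frac{(f+Y)(R+\sqrt{f+Y})}{f^2}\le\delta+C'\,\frac{fR+YR+f^{3/2}}{f^2}.$$
Now use $\mathbb ER^2=\Delta_2^2$, $\mathbb EY^2\le d^2\Delta_1^2+\Delta_2^2$ and the Cauchy–Schwarz inequality. The resulting term $\Delta_2^2/f^2$ is absorbed by $\Delta_2/f$, because the theorem is trivial when $\Delta_2>f$. ∎

*Proof of Theorem 4.2.* Flatness and $\sum\pi_e^2\le\max\pi_e\sum\pi_e$ give $N\max\pi_e=o(\Delta_1)$. Hence
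$$d\Delta_1\le\Delta_2^2\le(1+N\max\pi_e)\,d\Delta_1=o(\Delta_1^2).$$
Part 1 now follows from Theorem 4.1.

In the other parts, $f=o(\Delta_1)$. By Chebyshev's inequality, the sums of $\pi_e$ and of $\pi_e^2$ over the tail items in the bucket are asymptotic to their means. So, in probability, $p,\sigma\to0$ and
$$n\sim d\Delta_1,\qquad np\sim f,\qquad n\sigma^2\sim\frac{N\sum\pi_e^2}{\sum\pi_e},\qquad dp^2\sim\frac{f^2}{\Delta_1\Delta_2}\sqrt{\sigma^2+1/n}.\tag{13}$$
Also $\max q_e=o(\sigma)$, so $\mu/\sigma$ converges in law to $\xi$ by Lindeberg's theorem.

If $\theta=0$, Theorem 5.6 shows that $x$ is missed with probability $1-o(1)$ when $\varepsilon\sigma\le\mu\le1/2$. Letting $\varepsilon\to0$ gives part 2.

If $0<\theta<\infty$, then (13) gives the hypotheses of Theorem 5.7 in probability. It remains to evaluate its formula.

**Case 1: $\lambda<\infty$.** Here $4dp^2\sqrt n\to4\theta\sqrt{1+\lambda}$. By Donsker's theorem, $W_{\lfloor nt\rfloor}/\sqrt n$ converges to $\mathsf B_t+\sqrt\lambda\,\xi t$. This gives $\Psi_\lambda(\theta)$.

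**Case 2: $\lambda=\infty$.** Here $dp^2\sim\theta\sigma$. Consider signs with $\mu/\sigma\to\xi\ne0$. If $\xi<0$, then $\sigma W_n\to-\infty$, and the limit is 0. If $\xi>0$, then $n\mu^2\to\infty$, so the overall minimum of $(W_t)_{t\ge0}$ is attained by time $n$ with probability tending to one. Its absolute value is geometric with ratio $b/a=1-(2+o(1))\mu$. The limit is therefore $2\xi/(2\xi+4\theta)$. Averaging over $\xi$ gives $\Psi_\infty(\theta)$. ∎

## 6 CONCLUSION

WavingSketch estimates frequencies at the $\ell_2$ scale. On i.i.d. streams with flat tails, however, it reliably keeps items only above the geometric mean of the $\ell_1$ and $\ell_2$ scales. The reason is that a frequent item raises its competitors' estimates along with its own. Its survival then depends on the extremes of the noise, as Theorem 5.7 makes exact.

Our results assume fixed $d$, one counter per bucket and fully random hashing. The limit laws are asymptotic, and we have not measured how quickly they set in.

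## REFERENCES

[1] J. Li, Z. Li, Y. Xu, S. Jiang, T. Yang, B. Cui, Y. Dai, and G. Zhang. WavingSketch: An unbiased and generic sketch for finding top-k items in data streams. In *KDD*, 2020.

[2] Z. Liu et al. WavingSketch: An unbiased and generic sketch for finding top-k items in data streams. *The VLDB Journal*, 33, 2024.

[3] A. Metwally, D. Agrawal, and A. El Abbadi. Efficient computation of frequent and top-k elements in data streams. In *ICDT*, 2005.

[4] R. Berinde, P. Indyk, G. Cormode, and M. Strauss. Space-optimal heavy hitters with strong error bounds. *ACM TODS*, 35(4), 2010.

[5] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[6] V. Braverman, S. Chestnut, N. Ivkin, and D. Woodruff. Beating CountSketch for heavy hitters in insertion streams. arXiv:1511.00661.

[7] V. Braverman, S. Chestnut, N. Ivkin, J. Nelson, Z. Wang, and D. Woodruff. BPTree: An $\ell_2$ heavy hitters algorithm using constant memory. arXiv:1603.00759.

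[8] S. Velusamy and H. Yu. Optimally detecting uniformly-distributed $\ell_2$ heavy hitters in data streams. arXiv:2509.07286.

[9] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *SIGMOD*, 2018.

[10] R. Ben Basat, G. Einziger, R. Friedman, and Y. Kassner. Randomized admission policy for efficient top-k and frequency estimation. arXiv:1612.02962.

[11] Y. Ben Mazziane, V. Kumar B. R., and O. Marfoq. Elastic Sketch under random stationary streams: Limiting behavior and near-optimal configuration. arXiv:2603.16786.

[12] Y. Zhao, W. Han, Z. Zhong, Y. Zhang, T. Yang, and B. Cui. Double-Anonymous Sketch: Achieving top-K-fairness for finding global top-K frequent items. In *SIGMOD*, 2023.

[13] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, Chapters III, XIII and XIV, and Vol. II, Chapter XII. Wiley.

[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

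## A PROOFS OF THE TECHNICAL LEMMAS

### A.1 Proof of Lemma 5.3

**(a)** Except with probability $Tp+T^2\sigma^2$, the first $T$ items are distinct and light. On this event, exact cells have value 1 and all other cells have value at least 2.

Suppose the bucket is full, the counter is nonnegative, and $d+1$ steps of type $+$ follow. After the first, the counter is at least 1. Each further step evicts an exact item if one remains, and does not decrease the counter. So the bucket settles. The case of a negative counter is symmetric. Each block of $d+1$ steps has the required types with conditional probability at least $\min(a,b)^{d+1}$, which proves (a).

**(b)** Let $f_e(t)$ be the count of the light item $e$ in $(0,t]$. The martingales $W_t-\mu t$, $H_t-pt$ and $(f_e(t)-q_et)_e\in\ell_2$ have second moments at most $t$. Apply Doob's inequality on dyadic ranges. Except with probability $O(1/(p^2t_0))$, for all $t\ge t_0$,
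$$\max_{0\le u\le t}|W_u|\le\eta pt,\qquad |H_t-pt|\le\eta pt,\qquad \max_ef_e(t)\le\eta pt.$$
At the same cost, we may assume that $(t_0,2t_0]$ contains a flush and, by (1), that $Z_u\le3pt_0$ for all $u<0$.

While $x$ is exact at a time $t\ge t_0$, the counter has absolute value at most $d\eta pt<H_t$. So if $x$ is exact at $t_0$, it is never evicted.

Otherwise $x$ has appeared but is not exact, so the bucket is full. Throughout $[t_0,2t_0]$, the counter is at least $0.97pt_0$ and exact values are at most $0.02pt_0$. The flush removes every cell of value at most $0.02pt_0$, so the bucket settles. From then on $Z_t>0$, so no $-$ step is admitted.

Up to time $2t_0$, both $Z_u$ and the values given to newly stored items are at most $3pt_0$. A light value grows by at most $\eta pt$ by time $t$. For $t\ge8t_0$ we have $3pt_0+\eta pt<0.98pt\le Z_t$, which gives the last two assertions. ∎

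### A.2 Proof of Lemma 5.4

Put $S_k=Z_t-Z_{t-k}$, $j_k=\max(1,S_k+1)$ and $\beta=6\sigma/a$. Then $E_r(t)$ says that $S_k\ge-r$ for all $k$. If $\beta>\nu/2$, then $P(E_r(t))\le2(r+1)\nu=O_r(\sigma)$. So assume $\beta\le\nu/2$, and let $k^*$ be the first $k$ with $j_k<\beta k$.

**Case 1: $k^*=\infty$.** Given the types, the items at $+$ steps are independent with probabilities $q_e/a$. The item of a $+$ step $t-k$ recurs at least $j=j_k$ times with probability at most
$$\binom kj\sum_e(q_e/a)^{j+1}\le\frac\sigma a\Big(\frac{3k\sigma}{aj}\Big)^j\le\frac\sigma a\,2^{-j}.$$
By Lemma 5.1, $S$ spends expected time $O_r(1)$ at each level before falling below $-r$. Summing over the levels gives a contribution $O_r(\sigma)$.

**Case 2: $k^*<\infty$.** Suppose $S$ has stayed at least $-r$ up to $k^*$. By (1), it does so forever with conditional probability at most
$$2\nu(S_{k^*}+r+1)\le2(r+1)\nu\beta k^*.$$
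Write $k^*=\sum_{k\ge0}\mathbf 1[k<k^*]$. The contribution is then at most
$$2(r+1)\nu\beta\sum_{k\ge0}P\Big(\min_{i\le k}S_i\ge-r,\ \ S_i<\nu i/2\text{ for some }i>k\Big).$$

Harris's inequality states that an increasing and a decreasing event of independent variables are nonpositively correlated. It applies to the two events here. By Lemma 5.1 and (1), the sum is at most
$$O_r(1)\sum_{k\ge0}\big((k+1)^{-1/2}+\nu\big)\exp(-\nu^2k/8)=O_r(1/\nu).$$
So this case contributes $O_r(\beta)=O_r(\sigma)$. ∎

## B PROOFS OF THE APPLICATIONS

### B.1 Proof of Corollary 4.3

We have $\pi_i\asymp U^{\alpha-1}i^{-\alpha}$. So $N\pi_i\gtrsim1$ for all $i$, and $f\to\infty$. Put $z=(U^{1-2\alpha}/l)^{1/2}$ if $\alpha<1/2$, and $z=l^{-\alpha}$ if $\alpha>1/2$. In both cases, $U^{1-\alpha}z/l$ is a positive power of $l^*/l$.

Suppose $l/l^*\to\infty$. Let $\mathcal K$ consist of the items other than $x$ of rank at most $\varepsilon l$. Then
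$$\Delta_2/f=O_\varepsilon(z)\to0,\qquad \Delta_1\Delta_2/f^2=O_\varepsilon(U^{1-\alpha}z/l)\to0.$$
Apply Theorem 4.1 and let $\varepsilon,\delta\to0$.

Suppose $l/l^*\to0$. Then $\max\pi_i=o(1/l)$, so the bucket has mass $(1+o(1))/l$ in probability. Hence $p\asymp lU^{\alpha-1}\to0$ and $\sigma\to0$.

If $\alpha<1/2$, the bucket contains about $U/(2l)$ items of rank above $U/2$. If $\alpha>1/2$, it contains a light item of rank at most $l/\varepsilon$, except with probability $O(\varepsilon)$. In either case $\sigma\ge c_\varepsilon pz$, so $p^2/\sigma\to0$.

Since $\mathbb E\mu^4\le3\sigma^4$, the Paley–Zygmund inequality and symmetry give $P(\mu\ge\varepsilon\sigma)\ge(1-\varepsilon^2)^2/6$. Also $P(\mu>1/2)\to0$. Apply Theorem 5.6 and let $\varepsilon\to0$. ∎

### B.2 Proof of Proposition 4.4

The estimates (13) apply, and $\sqrt n\lesssim\Delta_2=o(f)$. With probability tending to one, the bucket settles before time $n/2$ by Lemma 5.3(a), and its last $\lfloor\sqrt n\rfloor$ steps contain a flush. By (F2), every value then exceeds $Z_n-\sqrt n$.

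Given that no item of $\mathcal K$ is in the bucket, both $W_n^2$ and the sum of the squared light frequencies have expectation at most $\Delta_2^2$. So, in probability, $Z_n=(1+o(1))f$ and every light frequency is $o(f)$. ∎

### B.3 Proof of Proposition 4.5

Let $n_1$ and $n_2$ be the numbers of items that the bucket of $x$ receives in the first and last phases. Their signs are independent and fair. By the proof of Lemma 5.3(a), the bucket settles in the first phase, except with probability $O(\exp(-cn_1))$.

The walk $W$ is constant during the second phase. So if $x$ is stored after that phase, its height is the current value of $W$. By (F2) and (2), it survives the last phase with probability $O((n_2+1)^{-1/2})$. Both $n_1$ and $n_2$ are binomial with mean $M/l$, and averaging gives the bound. ∎
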